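# Tractability without a benign landscape: Gradient descent for the negative perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ labeled Gaussian points in $\mathbb R^d$ and a margin $\kappa<0$, the negative perceptron asks for a unit vector $\theta$ with $y_i\langle x_i,\theta\rangle\ge\kappa$ for all $i$. Montanari, Zhong and Zhou proposed this non-convex problem as a test case for the claim that overparametrization makes training easy. For random labels and $n/d\to\delta$, they showed that a linear program solves it up to $\delta=1/\Phi(\kappa)$. Gradient descent went further in their simulations, and they left its analysis open.

We prove that, for every $\kappa<0$, randomly initialized gradient descent on the squared hinge loss converges exponentially fast to an exact solution, on a range of $\delta$ extending strictly beyond $1/\Phi(\kappa)$. This range is optimal up to a universal factor. For large $|\kappa|$ it includes values at which the landscape has spurious local minima. For labels carrying a signal, gradient descent started near the class mean matches the asymptotic guarantee of the linear program, with small estimation error.

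The proof rests on a sign structure in the equations of dynamical mean-field theory. For smooth convex non-increasing losses, the response function is non-negative and supermultiplicative, and training margins dominate test margins at every iteration.

## 1 Introduction

### 1.1 Motivation: Why does gradient descent interpolate?

Overparametrized models are routinely trained to zero error by gradient descent (GD), although their risk is not convex. Two explanations are common. One is that the model is nearly linear along the trajectory. The other is that the landscape has no spurious local minima. Neither covers a problem in which traps exist and GD avoids them.

Montanari, Zhong and Zhou [MZZ24] singled out a model in which this question can be posed precisely. Given data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, put $z_i=y_ix_i$. For $\kappa<0$, the set of interpolators is
$$\mathrm{ERM}_0(\kappa)=\{\theta\in\mathbb S^{d-1}:\ \langle z_i,\theta\rangle\ge\kappa\ \ \forall i\le n\}.$$
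Let $\Phi$ be the Gaussian distribution function. For Gaussian features, random labels and $n/d\to\delta$, they found two thresholds:

- Interpolators exist up to $\delta_{\rm s}(\kappa)=(1+o(1))\log|\kappa|/\Phi(\kappa)$, as $\kappa\to-\infty$.
- A linear program finds one up to $\delta_{\rm lin}(\kappa)=1/\Phi(\kappa)$.

Linearization accounts only for $\delta<1$.

The algorithm that motivates the question is GD, which [MZZ24] writes as
$$\theta^{t+1}=\theta^t-\eta\nabla\widehat{\mathcal R}_n(\theta^t),\qquad \widehat{\mathcal R}_n(\theta)=\frac1n\sum_{i=1}^n\ell\big(\langle z_i,\theta\rangle-\kappa\|\theta\|\big),\qquad \hat\theta^t=\frac{\theta^t}{\|\theta^t\|}.\tag{1}$$
Their theorem on (1) is conditional on $\|\theta^t\|\to\infty$ and gives no range of $\delta$. Their experiments raise three questions.

**Q1.** *Tractability:* Does GD interpolate, and does it outperform the linear program?

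**Q2.** *Mechanism:* Is a benign landscape the reason? If not, what is?

**Q3.** *Generalization:* When labels carry a signal, how good is the solution that GD selects?

We address all three for the squared hinge loss $\ell(u)=\frac12(-u)_+^2$.

### 1.2 An additional motivation: Jamming

With this loss, $\widehat{\mathcal R}_n$ restricted to the sphere is the Franz–Parisi model of soft spheres [FP16]. Running GD from a random point corresponds to the standard protocol for producing jammed packings [OSLN03]. Maxwell's counting rule says that a stable jammed configuration needs at least as many contacts as degrees of freedom.

We prove a dynamical version of this rule. We also bound the number of contacts that GD can create, uniformly in time.

## 2 Main results

### 2.1 Summary of results

Throughout, $\kappa<0$ and $n/d\to\delta\in[1,\infty)$. The data are i.i.d., with
$$x_i\sim\mathsf N(0,I_d),\qquad \mathbb P(y_i=1\mid x_i)=\varphi(\langle x_i,\theta_*\rangle),$$
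where $\|\theta_*\|=1$ and $\varphi$ is non-decreasing. *Random labels* means $\varphi\equiv1/2$. We initialize at
$$\theta^0=a\bar z+\sigma\xi,\qquad \bar z=\frac1n\sum_i z_i,\qquad \xi\sim\mathsf N(0,I_d/d),$$
with $a\ge0$, $\sigma>0$, and $\xi$ independent of the data. A *random start* means $(a,\sigma)=(0,1)$.

A pair $(\ell,\eta)$ is *admissible* if $\ell$ is convex and non-increasing, $\ell'$ is 1-Lipschitz, and $0<\eta\le1/2$. This includes the logistic loss. Unless we refer to a general admissible pair, $\ell$ is the squared hinge and $\eta$ is any constant with
$$0<\eta\le\frac1{2(3+|\kappa|)^2}.$$

**Definition 1.** GD *interpolates* if there are $c,C>0$, independent of $n$, such that with high probability some $\hat\theta^\infty\in\mathrm{ERM}_0(\kappa)$ satisfies $\|\hat\theta^t-\hat\theta^\infty\|\le Ce^{-ct}$ for all $t\ge0$.

This definition concerns the entire trajectory at finite $n$, and the limit satisfies every constraint. For random labels and a random start, let $\delta_{\rm GD}(\kappa)$ be the supremum of those $\bar\delta$ such that GD interpolates for all $\delta\in[1,\bar\delta]$.

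**Q1.** *Tractability.* For every $\kappa<0$, and with a universal constant $C$,
$$\delta_{\rm lin}(\kappa)<\delta_{\rm GD}(\kappa)\le C\,\delta_{\rm lin}(\kappa)$$
(Theorems 3 and 4). Thus GD outperforms the linear program. For large $|\kappa|$ it falls short of $\delta_{\rm s}$ by a factor of order $\log|\kappa|$.

**Q2.** *Mechanism.* For large $|\kappa|$, traps exist at values of $\delta$ where GD succeeds (Theorem 5). A counting criterion explains the success (Theorem 2).

**Q3.** *Generalization.* For links with exponential tails, GD started near $\bar z$ interpolates up to the asymptotic bound that [MZZ24] proved for the linear program. Its estimation error is $O(\log^2|\kappa|/|\kappa|)$ (Theorem 6).

### 2.2 A comparison principle and a counting criterion

The next two theorems hold for every link and initialization described above.

**Theorem 1 (Training margins dominate test margins).** *Let $(\ell,\eta)$ be admissible. For each $t$ there are random variables*
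$$H_t\ge B_t$$
*with the following properties. The empirical law of $(\langle z_i,\hat\theta^t\rangle)_{i\le n}$ converges to the law of $H_t$. For a fresh sample $z=yx$, the law of $\langle z,\hat\theta^t\rangle$ given $\hat\theta^t$ converges to the law of $B_t$. Both limits hold in $W_2$, in probability.*

**Theorem 2 (Counting criterion).** *If for some $\gamma>0$*
$$\limsup_{t\to\infty}\ \delta\,\mathbb P(H_t\le\kappa+\gamma)<1,$$
*then GD interpolates. In particular, GD interpolates if $\limsup_t\delta\,\mathbb P(B_t\le\kappa)<1$.*

The last condition has a simple reading. GD interpolates whenever its iterates would make fewer margin errors on a fresh sample of size $n$ than the model has parameters.

## 3 Further related work

Message passing algorithms for the negative perceptron were designed in [ES22, MZ24]. Huang, Sellke and Sun [HSS26] characterized the margin distributions that Lipschitz algorithms can attain, and attained them by a specially constructed message passing scheme. Their class includes gradient methods run for bounded time, so their theory limits what GD can do, but it does not show that GD succeeds. Our contribution concerns GD itself and does not improve on their algorithm.

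On the static side, [OAI26] establishes a free energy formula and a sharp feasibility threshold at $\kappa=-1$. Stationary points are counted by physics methods in [Ken26]. Chen and El Alaoui [CE26] study typical interpolators for $\delta<1$ and compare them numerically with (1).

Dynamical mean-field theory (DMFT) for the perceptron was derived in [ABUZ18] and applied to jamming in [MaZ22]. It is rigorous over bounded time horizons [CCM21, GTM+22]. Rigorous conclusions about long times in non-convex models have relied on:

- large aspect ratios [Han25];
- local strong convexity [Bos26];
- a trivial landscape [MS26];
- the special geometry of pure spherical spin glasses, under Langevin noise [Sel24].

The last work is closest in spirit, since it also argues that the dynamics cannot stop where many unstable directions remain. We have not found the sign structure of Proposition A.2 in the literature.

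For minimizers of convex risks, the analogue of Theorem 1 follows from the proximal relation between fitted and leave-one-out margins, as in [SC19]. Our proofs also borrow a trapping argument of Łojasiewicz type (see [OS19]), a block decomposition from compressed sensing [CRT06], and the combination of planting with concentration [Fri90, AC08].

### 3.1 Notations

We write $k=|\kappa|$ and $x_+=\max(x,0)$. The matrix $Z$ has rows $z_i$, and $G$ is a standard Gaussian variable. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed.

Put $q(s)=1+\varphi(s)-\varphi(-s)$, a non-decreasing function with values in $[0,2]$. Then $z$ has density $q(\langle z,\theta_*\rangle)$ with respect to $\mathsf N(0,I_d)$. We write $S=\langle z,\theta_*\rangle$.

## 4 The case of random labels

### 4.1 Beyond the linear programming threshold

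**Theorem 3.** *For every $\kappa<0$ there is $\delta_*(\kappa)>1/\Phi(\kappa)$, independent of $\eta$, such that GD from a random start interpolates for all $1\le\delta\le\delta_*(\kappa)$.*

In particular, $\delta_{\rm s}(\kappa)>\delta_{\rm lin}(\kappa)$ at every negative margin. The gap must close as $\kappa\uparrow0$, where both thresholds tend to $2$.

The order $1/\Phi(\kappa)$ cannot be improved by changing the loss.

**Theorem 4.** *There is a universal constant $C$ such that, for every admissible $(\ell,\eta)$, every $(a,\sigma)$ and every $t$,*
$$\|(\kappa-H_t)_+\|_2\ \ge\ \Big(1-\frac{C}{\sqrt{\delta\Phi(\kappa)}}\Big)\,\|(\kappa-G)_+\|_2 .$$

The proof adapts the idea in [HSS26] of revealing the randomness gradually. The theorem does not address running times that grow with $n$.

### 4.2 Spurious local minima

**Theorem 5.** *Let $|\kappa|$ be sufficiently large and $1/2\le\delta\Phi(\kappa)\le2$. With high probability there is a spherical cap on which $\widehat{\mathcal R}_n\ge\Phi(\kappa)/(5\kappa^2)$, and whose interior contains a local minimum of $\widehat{\mathcal R}_n$ on $\mathbb S^{d-1}$. GD started in a neighborhood of the center of this cap never leaves the cap.*

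The risk at a random point is about $\Phi(\kappa)/\kappa^2$, so these traps retain a constant fraction of the initial risk. Theorem 3 is therefore false for a worst-case initialization.

Theorems 3, 4 and 5 are proved in Appendix C.

## 5 Labels correlated with a linear signal

We use the tail condition of [MZZ24], which holds for the logistic link.

**Assumption 1 (Exponential tail).** There are $\alpha,C_{\rm tail}>0$ such that $q(s)/(2C_{\rm tail}e^{\alpha s})\to1$ as $s\to-\infty$.

**Theorem 6.** *(a) For every non-decreasing $\varphi$ and every $(a,\sigma)$, GD interpolates if $\delta<1/\Phi(\kappa)$.*

*(b) Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. There are $\underline\kappa<0$ and $C$, depending on $\varepsilon$ and $\varphi$, with the following property. Suppose $\kappa<\underline\kappa$ and*
$$\kappa^2\le\delta\le(1-\varepsilon)\frac{e^{\alpha|\kappa|}}{2C_{\rm tail}\Phi(\kappa)}.\tag{2}$$
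*Then GD with $(a,\sigma)=(1,1/|\kappa|)$ interpolates, and with high probability*
$$\|\hat\theta^\infty-\theta_*\|\le C\,\frac{\log^2|\kappa|}{|\kappa|}.$$

The upper limit in (2) is the guarantee of [MZZ24, Theorem 5.3] for the linear program with objective $\langle\bar z,\theta\rangle$. When $\delta$ is a fixed fraction of this limit, every interpolator has error at least of order $1/|\kappa|$ [MZZ24, Section 5.3]. In that regime GD selects an interpolator whose error is optimal up to logarithmic factors. The proof is in Appendix D.

## 6 Proof ideas

### 6.1 Positivity of the response

After a rescaling, each step of (1) is a gradient step on a convex function that changes with time. For the squared hinge, the rescaled iterate can avoid interpolating only by shrinking to the origin.

DMFT writes a training margin as a test margin plus the past forces exerted by that sample, weighted by a response function $R(t,s)$. Informally, $R(t,s)$ is the normalized trace of a product of non-commuting Jacobians, so its sign is not evident. We show that $R=(I-U)^{-1}$ for an entrywise non-negative matrix $U$. This proves Theorem 1 and gives
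$$R(t,u)\ge R(t,s)R(s,u),\qquad R(t,s)\ge1-\delta\,\mathbb P(\text{the constraint is active during }[s,t)).$$

### 6.2 From counting to convergence

Cut the trajectory into short arcs. If fewer than $(1-\varepsilon)d$ constraints are active on each arc, then $R(t,0)$ decays at most exponentially in the length traveled. The rescaled norm is at least $\sigma R(t,0)$, and it decays exponentially in the accumulated force. So the accumulated force is at most linear in the length.

Energy dissipation gives a reverse inequality with an arbitrarily small slope. Together, the two inequalities bound the length. A volume estimate then extends the conclusion to all times at finite $n$.

### 6.3 The strict improvement

For random labels, Theorem 1 bounds the fraction of active constraints by $\Phi(\kappa)$. This gives exactly $\delta_{\rm lin}$. To go further, we show that past forces lift a positive fraction of the samples with test margin below $\kappa$ strictly above $\kappa$, uniformly in time.

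## 7 Conclusion

In the negative perceptron, GD succeeds because it never creates enough contacts to be held in place. This mechanism operates beyond the range of the linear program and in the presence of traps.

Several questions remain open. We do not compute $\delta_{\rm GD}$ or prove that it is a sharp threshold. We also do not show that $\delta_{\rm GD}/\delta_{\rm lin}$ stays bounded away from $1$ as $\kappa\to-\infty$. Theorems 1 and 4 cover the logistic loss used in the experiments of [MZZ24], but convergence is proved here only for the squared hinge.

## References

[ABUZ18] E. Agoritsas, G. Biroli, P. Urbani, F. Zamponi. Out-of-equilibrium dynamical mean-field equations for the perceptron model. *J. Phys. A* 51, 2018.

[AC08] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[Bos26] D. Bosch. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275.

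[CCM21] M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.

[CE26] A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469.

[CRT06] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 2006.

[ES22] A. El Alaoui, M. Sellke. Algorithmic pure states for the negative spherical perceptron. *J. Stat. Phys.* 189, 2022.

[FP16] S. Franz, G. Parisi. The simplest model of jamming. *J. Phys. A* 49, 2016.

[Fri90] A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.

[Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[GTM+22] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová. Rigorous dynamical mean field theory for stochastic gradient descent methods. arXiv:2210.06591.

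[Han25] Q. Han. Long-time dynamics and universality of nonconvex gradient descent. arXiv:2509.11426.

[HSS26] B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

[Ken26] J. Kent-Dobias. Stationary point complexity via minimal supersymmetry breaking. arXiv:2606.28298.

[MaZ22] A. Manacorda, F. Zamponi. Gradient descent dynamics and the jamming transition in infinite dimensions. arXiv:2201.01161.

[MS26] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[MZ24] A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

[MZZ24] A. Montanari, Y. Zhong, K. Zhou. Tractability from overparametrization: The example of the negative perceptron. *Probab. Theory Related Fields* 188, 2024. arXiv:2110.15824.

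[OAI26] OpenAI. *The free energy of the spherical random perceptron* and *Microscopic jamming in the negative spherical perceptron*. Preprints, github.com/openai/math, 2026.

[OS19] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

[OSLN03] C. O'Hern, L. Silbert, A. Liu, S. Nagel. Jamming at zero temperature and zero applied stress. *Phys. Rev. E* 68, 2003.

[SC19] P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 2019.

[Sel24] M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.* 77, 2024.

## A The sign structure of the mean-field equations: Proof of Theorem 1

The matrix $Z$ differs from a standard Gaussian matrix only by the signs of its rows. Hence $\|Z\|_{\rm op}\le3\sqrt n$ w.h.p., and we work on this event.

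Set $\Lambda_0=1$ and
$$\Lambda_{t+1}=\Lambda_t\Big(1-\frac{\eta k}{n\|\theta^t\|}\sum_i\ell'\big(\langle z_i,\theta^t\rangle+k\|\theta^t\|\big)\Big)\ \ge\ \Lambda_t .$$
Then $\vartheta^t=\theta^t/\Lambda_t$ satisfies
$$\vartheta^{t+1}=\vartheta^t+\frac1dZ^{\mathsf T}F_t(Z\vartheta^t),\qquad\vartheta^0=a\bar z+\sigma\xi,\tag{3}$$
where the following function is applied entrywise:
$$F_t(x)=-\frac{\eta d}{n\Lambda_{t+1}}\,\ell'\big(\Lambda_t(x+k\|\vartheta^t\|)\big).\tag{4}$$

We first study (3) for deterministic functions $F_t$. Let $g$ be a centered Gaussian process with covariance $\Sigma$, independent of $S$. The DMFT equations are
$$h_t=b_t+p_t,\qquad b_t=m_tS+g_t,\qquad p_t=\frac a\delta R(t,0)+\sum_{s<t}R(t,s+1)F_s(h_s),\tag{5}$$
$$\Sigma(t,s)=\sigma^2R(t,0)R(s,0)+\delta\,\mathbb E[p_tp_s],\tag{6}$$
$$m_0=a\,\mathbb ES,\qquad m_{t+1}=m_t+\delta\,\mathbb E[SF_t(h_t)],\tag{7}$$
$$R(s,s)=1,\quad R(t+1,s)=R(t,s)-\sum_{u=s}^t\Gamma(t,u)R(u,s),\quad \Gamma(t,u)=-\delta\,\mathbb E\frac{\partial F_t(h_t)}{\partial b_u}.\tag{8}$$
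The derivative treats $h$ and $p$ as the functions of $b$ defined by (5). These equations determine all quantities recursively in $t$.

**Theorem A.1** ([CCM21, Section 6.3]; see also [GTM+22]). *Suppose each $F_t$ and $F_t'$ is Lipschitz, and fix $T$. Then, in probability, for $s,t\le T$,*
$$\langle\vartheta^t,\theta_*\rangle\to m_t,\qquad\langle\vartheta^t,\vartheta^s\rangle\to m_tm_s+\Sigma(t,s),$$
*and the empirical law of the vectors $(\langle z_i,\vartheta^t\rangle)_{t\le T}$ converges in $W_2$ to the law of $(h_t)_{t\le T}$.*

To obtain this form, apply the cited result to the components of the $z_i$ orthogonal to $\theta_*$, with $\langle z_i,\theta_*\rangle$ as independent row variables. The scalar $\langle\vartheta^t,\theta_*\rangle$ converges by induction. The term $a\bar z$ is one preliminary step with the constant function $F=a/\delta$. Solving the linear recursion for the effective coordinate process gives (6).

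**Proposition A.2.** *Let each $F_t$ be non-negative, non-increasing and $(\eta/\delta)$-Lipschitz, with $\eta\le1/2$. There are $m,\Sigma,R$ satisfying (5)–(7), with $R(t,t)=1$, for which the limits of Theorem A.1 hold and:*

*(a) $R$, $m$, $p$ and $\Sigma$ are entrywise non-negative.*

*(b) For $u\le s\le t$, we have $R(t,s)R(s,u)\le R(t,u)\le R(t,s)$. Also $R(t+1,t)\ge1/2$.*

*(c) If each $F_u$ vanishes on $[\kappa_u,\infty)$, then*
$$R(t+1,s)\ge1-\delta\,\mathbb P(h_u\le\kappa_u\text{ for some }s\le u\le t).$$

*(d) The function $b\mapsto p_t(b)$ is non-increasing in each coordinate. For all vectors $b,x$,*
$$|p_t(b+\Sigma x)-p_t(b)|^2\le\Sigma(t,t)\;x^{\mathsf T}\Sigma x .$$

**Proof.** Assume first that the $F_t'$ are Lipschitz. Index all matrices by $\{0,\dots,T\}$. Let $J$ be the shift, with $(Jx)_{t+1}=x_t$ and $(Jx)_0=0$, and let $\mathbf 1_0$ be the first basis vector. Put
$$D=\mathrm{diag}(-F_t'(h_t)),\qquad W=-\partial p/\partial b,\qquad U=J(I-\Gamma).$$
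Both $W$ and $U$ are strictly lower triangular. Equations (5) and (8) read
$$R=(I-U)^{-1},\qquad (I-U)p=JF(h)+\tfrac a\delta\mathbf 1_0,\qquad\Gamma=\delta\,\mathbb E[D(I-W)].$$
Differentiating the middle equation gives $(I-U)W=JD(I-W)$. With $R_D=(I-U+JD)^{-1}$, this becomes
$$W=R_DJD,\qquad I-W=R_D(I-U).\tag{9}$$
All matrix inequalities in this proof are entrywise.

**Step 1. Positivity.** We have
$$U-JD=J\big(I-D-\delta\,\mathbb ED+\delta\,\mathbb E[DW]\big).$$
The diagonal matrix $I-D-\delta\,\mathbb ED$ is non-negative, because $\eta/\delta+\eta\le1$.

Suppose rows $0,\dots,t$ of $W$ are non-negative for every $b$. Then rows $0,\dots,t+1$ of $U-JD$ are non-negative. By triangularity, so are the same rows of $R_D=\sum_j(U-JD)^j$, and hence of $W=R_DJD$. Row $0$ of $W$ vanishes, so by induction $U$, $R_D$ and $W$ are non-negative.

It follows that $R=\sum_jU^j\ge0$, and then that $p\ge0$ and $\Sigma\ge0$. The entry $R(t,u)$ is a sum of non-negative weights over decreasing paths from $t$ to $u$. The paths through $s$ contribute $R(t,s)R(s,u)$, which gives the first inequality in (b). Also $R(t+1,t)=1-\delta\,\mathbb ED(t,t)\ge1/2$.

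**Step 2. Counting.** Let $x=(I-W)\mathbf 1$. By (9),
$$x=R_D\big(\mathbf 1_0+\delta J\,\mathbb E[Dx]\big).$$
Induction on the coordinate gives $x\ge0$, so each row of $W$ sums to at most one. Moreover,
$$\delta\,\mathbb EW=RJ\Gamma=I-R+RJ.$$
That is, $R(t,u+1)-R(t,u)=\delta\,\mathbb EW(t,u)\ge0$ for $u<t$. This completes (b). Summing over $u$ gives
$$R(t+1,s)=1-\delta\,\mathbb E\sum_{u=s}^tW(t+1,u).$$
The sum is at most one. By (9) it vanishes unless $D(u,u)\ne0$ for some $u\in[s,t]$. This proves (c).

**Step 3. The Lipschitz bound.** Monotonicity in (d) is the statement $W\ge0$. By (6),
$$(I-U)\Sigma=\sigma^2\mathbf 1_0R(\cdot,0)^{\mathsf T}+\delta\,\mathbb E\big[(JF(h)+\tfrac a\delta\mathbf 1_0)\,p^{\mathsf T}\big]\ge0 .$$
By (9), $W\Sigma\le\Sigma$. Therefore $W\Sigma W^{\mathsf T}\le\Sigma W^{\mathsf T}\le\Sigma$. Cauchy–Schwarz gives $(W\Sigma x)_t^2\le\Sigma(t,t)\,x^{\mathsf T}\Sigma x$. Integrating along the segment from $b$ to $b+\Sigma x$ proves (d).

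**Step 4. The signal.** Since $q$ is non-decreasing, integration by parts gives $\mathbb E[S\psi(S)]\ge\mathbb E\psi'(S)$ for every Lipschitz $\psi\ge0$. Hence $m_0\ge0$ and $m_{t+1}\ge m_t-(\Gamma m)_t$. This says $(I-U)m\ge0$, so $m\ge0$.

**Step 5. Removing smoothness.** Convolve each $F_t$ with a smooth probability density supported on $[-\epsilon,\epsilon]$. This preserves the hypotheses and changes each fixed iterate of (3) by $O(\epsilon)$.

The smoothed responses lie in $[0,1]$. Each entry of the smoothed $m$ and $\Sigma$ is bounded, by induction on time. Choose a sequence $\epsilon\to0$ along which all entries converge. The solution of (5) is continuous in these entries and in the $F_t$. So (5)–(7), the limits of Theorem A.1, and (a), (b), (d) pass to the limit. Part (c) passes to the limit because its event is closed. ∎

**Proof of Theorem 1.** The function (4) is random only through the scalars $\Lambda_t$, $\Lambda_{t+1}$ and $\|\vartheta^t\|$. We show by induction that they converge in probability.

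If the scalars in $F_0,\dots,F_{t-1}$ converge, replacing them by their limits changes $\vartheta^t$ by $o_{\mathbb P}(1)$. The limiting functions satisfy the hypotheses of Proposition A.2. Therefore $\|\vartheta^t\|\to N_t$, where
$$N_t:=\sqrt{m_t^2+\Sigma(t,t)}\ \ge\ \sigma R(t,0)\ \ge\ \sigma2^{-t}.\tag{10}$$
Since $N_t>0$, the scalar $\Lambda_{t+1}$ converges as well.

Now put $H_t=h_t/N_t$, $B_t=b_t/N_t$ and $P_t=p_t/N_t$. Then $H_t-B_t=P_t\ge0$. With $\rho_t=m_t/N_t$, the variable $B_t$ has the law of $\rho_tS+\sqrt{1-\rho_t^2}\,G$, where $G$ is independent of $S$. This is the limiting law of the test margin. ∎

## B The counting criterion: Proof of Theorem 2

### B.1 Estimates for one step

Let $\tau=\eta d/n$, $f=(\kappa\|\theta\|\mathbf 1-Z\theta)_+$ and $e(\theta)=\|f\|^2/d$. The GD map is $\Psi=\mathrm{id}-\frac\tau2\nabla e$, which is positively homogeneous. For a unit vector $\theta$, define
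$$\mu=\frac kd\sum_if_i,\qquad V=\frac1dZ^{\mathsf T}f+(\mu+e)\theta,\qquad v=\|V\| .$$
Direct computation gives $V\perp\theta$ and
$$\Psi(\theta)=(1+\tau\mu)\theta+\frac\tau dZ^{\mathsf T}f=(1-\tau e)\theta+\tau V.\tag{11}$$

**Lemma B.1.** *With high probability $\nabla e$ is $(1/\tau)$-Lipschitz, and the following hold for every unit $\theta$, with $\theta'=\Psi(\theta)/\|\Psi(\theta)\|$.*

*(a) $\max(e,\mu,v)\le3(3+k)n/d$, $\ \tau\mu\le1$, and $\frac12\le1-\tau e\le\|\Psi(\theta)\|\le1$.*

*(b) $e(\theta')\le e(\theta)-\tau v^2$ and $\|\theta'-\theta\|\le2\tau v$. Moreover, $e\le e(\theta)$ on the arc from $\theta$ to $\theta'$.*

*(c) $\sqrt e\le K(v+\mu+e)$, where $K=C_0(1+\sqrt{\log(2\delta)}/k)$ and $C_0$ is universal.*

**Proof.** Since $f_i\le|\langle z_i,\theta\rangle|$, we have $e\le9n/d$ and $\mu\le3kn/d$. Also
$$e^2+v^2=\|Z^{\mathsf T}f/d+\mu\theta\|^2\le(3+k)^2\frac nd\,e\le\frac e{2\tau}.$$
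Together with (11) and the bound on $\eta$, this gives (a).

At almost every unit vector,
$$\tfrac12\nabla^2e=\frac1d\sum_{i:f_i>0}(z_i+k\theta)(z_i+k\theta)^{\mathsf T}-\mu(I-\theta\theta^{\mathsf T}).$$
This is a difference of positive semidefinite matrices, each of norm at most $1/(2\tau)$. The Lipschitz bound follows by homogeneity.

Consequently $e(\theta+xV)\le e(\theta)-xv^2$ for $0\le x\le2\tau$. Normalizing $\theta+xV$ only decreases $e$. Finally, $\theta'$ is the normalization at $x=\tau/(1-\tau e)\in[\tau,2\tau]$. This proves (b).

For (c), let $j=\lfloor cd/\log(2\delta)\rfloor$ with $c$ a small universal constant. Gaussian singular value bounds and a union bound show that, w.h.p., every $j$-sparse $u$ satisfies
$$\tfrac12\sqrt d\,\|u\|\le\|Z^{\mathsf T}u\|\le2\sqrt d\,\|u\| .$$
Row signs do not affect this event. Sort $f$ in decreasing order and split it into blocks $f^{(0)},f^{(1)},\dots$ of size $j$. Then $\sum_{i\ge1}\|f^{(i)}\|\le j^{-1/2}\sum_if_i$. Applying the lower bound to $f^{(0)}$ and the upper bound to the other blocks gives
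$$\|f\|\le\frac2{\sqrt d}\|Z^{\mathsf T}f\|+\frac5{\sqrt j}\sum_if_i .$$
Divide by $\sqrt d$ and use $\|Z^{\mathsf T}f\|/d\le v+\mu+e$. ∎

### B.2 The length of the limiting trajectory

Write $e_t,\mu_t,v_t$ for the limits of these quantities at $\hat\theta^t$. They exist by Appendix A and (11). In the limit $\tau=\eta/\delta$, and
$$e_t=\delta\,\mathbb E(\kappa-H_t)_+^2,\qquad\mu_t=k\delta\,\mathbb E(\kappa-H_t)_+ .$$
Let $l_t$ be the limit of $\|\hat\theta^{t+1}-\hat\theta^t\|$, and put $L(s,t)=\sum_{s\le u<t}l_u$. Lemma B.1 passes to the limit, and
$$F_t(x)=\frac{\tau(\kappa N_t-x)_+}{1+\tau\mu_t},\qquad\frac{1-\tau e_t}{1+\tau\mu_t}\le\frac{N_{t+1}}{N_t}\le\frac1{1+\tau\mu_t},\qquad\|H_{t+1}-H_t\|_2\le3l_t.\tag{12}$$
Truncating $(\kappa-H_t)_+$ at a level $M>0$ and using $H_t\ge B_t$ gives
$$\sqrt{e_t}\le\sqrt{M\mu_t/k}+\sqrt{\delta\,\mathbb E(\kappa-M-B_t)_+^2}.\tag{13}$$

**Lemma B.2.** *Let $0<\varepsilon\le\frac12$, $\ 0<\Delta\le1$, $\ M>0$, $\ 0<e_*\le(2K)^{-2}$ and $t_0<T$. Assume:*

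*(i) $\delta\,\mathbb P(\min_{s\le u\le t}H_u\le\kappa)\le1-\varepsilon$ whenever $t_0\le s\le t<T$ and $L(s,t)\le\Delta$.*

*(ii) $\delta\,\mathbb E(\kappa-M-B_t)_+^2\le e_*/4$ for $t_0\le t<T$.*

*Put $L=L(t_0,T)$, $\ \lambda=\Delta/(8\log(1/\varepsilon))$ and $A=\log(2^{t_0}N_0/(\sigma\varepsilon))$. Then*
$$\sum_{t<T}\tau\mu_t\le2A+\frac L{4\lambda},\qquad L\le8\lambda A+\frac{32}\lambda\Big[\frac Mk\Big(1+\log_+\frac{e_0}{e_*}\Big)+K\sqrt{e_*}\Big].$$

**Proof.** Start from $s=t_0$. Take the largest $t<T$ with $L(s,t)\le\Delta$, and repeat from $s=t+1$. Every block except the last has $L(s,t+1)>\Delta$, so there are at most $1+L/\Delta$ blocks.

On each block $R(t+1,s)\ge\varepsilon$, by (i) and Proposition A.2(c). Supermultiplicativity and (10) give
$$N_T\ge\sigma R(T,0)\ge\sigma\,2^{-t_0}\varepsilon^{1+L/\Delta}.$$
By (12) and $\tau\mu_t\le1$, we have $\sum_{t<T}\tau\mu_t\le2\log(N_0/N_T)$. This proves the first bound.

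For the second, divide the times $t\in[t_0,T)$ into three classes. We use $l_t\le2\tau v_t$ and $\tau v_t^2\le e_t-e_{t+1}$.

1. If $v_t\le\lambda\mu_t$, then $l_t\le2\lambda\tau\mu_t$. These times contribute at most $4\lambda A+L/2$.

2. If $v_t>\lambda\mu_t$ and $e_t\ge e_*$, then (13) and (ii) give $\mu_t\ge ke_t/(4M)$. Hence
$$l_t\le\frac{8M}{\lambda k}\cdot\frac{e_t-e_{t+1}}{e_t}.$$
Since $e_t$ is non-increasing, the last ratios sum to at most $1+\log_+(e_0/e_*)$.

3. If $v_t>\lambda\mu_t$ and $e_t<e_*$, then $Ke_t\le\sqrt{e_t}/2$. Lemma B.1(c) gives $\sqrt{e_t}\le4Kv_t/\lambda$. Hence $l_t\le\frac{16K}\lambda(\sqrt{e_t}-\sqrt{e_{t+1}})$, and these times contribute at most $16K\sqrt{e_*}/\lambda$.

Add the three contributions and subtract $L/2$ from both sides. ∎

### B.3 Proof of Theorem 2

Since $q\le2$, the density of $B_t$ is at most twice the standard Gaussian density. So the second assertion follows from the first and Theorem 1.

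For the first assertion, choose $\varepsilon\le1/4$ and $t_0$ with $\delta\,\mathbb P(H_t\le\kappa+\gamma)\le1-3\varepsilon$ for $t\ge t_0$. Choose $\Delta\le1$ with $9\delta\Delta^2/\gamma^2\le\varepsilon/2$.

**Step 1. The limiting trajectory converges.** If $L(s,t)\le\Delta$, then $\sum_{s\le u<t}|H_{u+1}-H_u|$ has $L^2$ norm at most $3\Delta$. Chebyshev's inequality gives (i). The density bound gives (ii) for large $M$, with $e_*=(2K)^{-2}$.

Lemma B.2 therefore applies for every $T$. Hence $L(0,\infty)<\infty$ and $\mu_t\to0$. Letting $t\to\infty$ and then $M\to\infty$ in (13) shows that $e_t\to0$. Fix $T_0\ge t_0$ with $L(T_0,\infty)\le\Delta/3$.

**Step 2. Distance from small spans.** We claim that for some $\zeta>0$, w.h.p.,
$$\mathrm{dist}\big(\hat\theta^{T_0},\mathrm{span}\{z_i:i\in I\}\big)\ge\zeta\quad\text{for all }I\text{ with }|I|\le(1-\varepsilon)d.\tag{14}$$
Condition on data satisfying Lemma B.1. Then $\|\Psi(\theta)-\Psi(\theta')\|\ge\|\theta-\theta'\|/2$ for all $\theta,\theta'$. So $\theta^{T_0}$ has density at most $(2^{T_0}\sqrt d/\sigma)^d$. Also $\|\theta^{T_0}\|\le\|\theta^0\|\le2N_0$ w.h.p.

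Fix a subspace of codimension at least $\varepsilon d$. The points of norm at most $2N_0$ lying within $2N_0\zeta$ of it have volume at most $(CN_0/\sqrt d)^d\zeta^{\varepsilon d}$. A union bound over at most $2^n$ sets $I$ proves (14) for small $\zeta$.

**Step 3. A gradient inequality at finite $n$.** Hats now denote quantities along the actual trajectory. With high probability, at most $(1-2\varepsilon)d$ samples have margin at most $\kappa+\gamma$ at time $T_0$.

Suppose $\hat L(T_0,t)\le\Delta$. Consider the vector whose $i$-th entry is the total variation of the $i$-th margin on $[T_0,t]$. Its norm is at most $3\sqrt n\,\Delta$, so at most $\varepsilon d$ entries exceed $\gamma$. The set $I$ of constraints violated at some time in $[T_0,t]$ thus has size at most $(1-\varepsilon)d$.

By (11) and $\|\Psi(\hat\theta^u)\|\le1$, the distance from $\hat\theta^u$ to $\mathrm{span}\{z_i:i\in I\}$ is non-decreasing on $[T_0,t]$. It is therefore at least $\zeta$ at time $t$. Projecting $V$ onto the orthogonal complement of this span gives $\hat v_t\ge\zeta(\hat\mu_t+\hat e_t)$.

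Lemma B.1(c) now yields $\sqrt{\hat e_t}\le K'\hat v_t$, with $K'=K(1+1/\zeta)$. By Lemma B.1(b),
$$\hat e_{t+1}\le(1-\tau/K'^2)\,\hat e_t,\qquad\hat l_t\le4K'\big(\sqrt{\hat e_t}-\sqrt{\hat e_{t+1}}\big).\tag{15}$$

**Step 4. Trapping.** Choose $T_1\ge T_0$ with $4K'\sqrt{e_{T_1}}\le\Delta/3$. With high probability, $\hat L(T_0,T_1)\le\Delta/2$ and $4K'\sqrt{\hat e_{T_1}}\le\Delta/2$. By induction using (15), $\hat L(T_0,t)\le\Delta$ for every $t\ge T_1$.

Thus (15) holds for all $t\ge T_1$. The iterates converge to a unit vector $\hat\theta^\infty$ with $e(\hat\theta^\infty)=0$. Moreover $\|\hat\theta^t-\hat\theta^\infty\|\le4K'\sqrt{\hat e_t}$, which decays geometrically at a rate independent of $n$. ∎

## C Random labels: Proofs of Theorems 3, 4 and 5

For random labels, (7) gives $m_t=0$ by induction. Hence $b=g$, $\ N_t^2=\Sigma(t,t)$ and $B_t\sim\mathsf N(0,1)$.

### C.1 Beyond linear programming: Proof of Theorem 3

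Let $\chi=\|(\kappa-G)_+\|_2$. Gaussian integration by parts gives
$$\chi^2=\Phi(\kappa)+\kappa\,\mathbb E(\kappa-G)_+<\Phi(\kappa).$$
Fix $\delta_1$ with $1/\Phi(\kappa)<\delta_1<1/\chi^2$. Assume $\delta\le\delta_1$ and $t\ge\lceil1/\tau\rceil$. Constants in this proof depend only on $\kappa$.

Put $r=R(t,0)/N_t$. Since $p_0=0$, equation (6) gives
$$\mathbb E[B_0B_t]=r\ge0,\qquad r^2+\delta\,\mathbb EP_t^2=1.\tag{16}$$

**Step 1. The lift of a sample at the boundary.** Write $g=g^\perp+B_t\,\Sigma(\cdot,t)/N_t$, with $g^\perp$ independent of $B_t$. Define
$$\Pi=p_t\big(g^\perp+\kappa\,\Sigma(\cdot,t)/N_t\big)/N_t\ \ge0 .$$
Then $\Pi$ is independent of $B_t$. By Proposition A.2(d), it is a 1-Lipschitz function of a standard Gaussian vector.

By the same proposition and $\Sigma\ge0$, for fixed $g^\perp$ the variable $P_t$ is a non-increasing 1-Lipschitz function of $B_t$. Consequently,
$$P_t\le\Pi+(\kappa-B_t)_+,\qquad P_t\ge\Pi\ \text{ on }\{B_t\le\kappa\}.\tag{17}$$

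**Step 2. Early forces are remembered.** For $s\tau\le1$, (12) and Lemma B.1 give $N_s\ge c$ and $\|H_s-B_0\|_2\le Cs\tau$. Let $x\in(0,1]$ and let $\mathcal A$ be any event. In (5), use $R(t,s+1)\ge R(t,0)$ and keep only the terms with $s\tau<x$. This gives
$$\mathbb E[P_t;\mathcal A]\ge c\,r\,x\,\big(\mathbb E[(\kappa-B_0)_+;\mathcal A]-Cx\big)_+ .$$
Optimizing over $x$,
$$\mathbb E[P_t;\mathcal A]\ge c\,r\,\big(\mathbb E[(\kappa-B_0)_+;\mathcal A]\big)^2.\tag{18}$$

Take $\mathcal A$ to be the whole space. By (16), $1-r^2\ge cr^2$, so $r\le1-c$.

Next take $\mathcal A=\{B_t\ge\kappa\}$. The Gaussian pair $(B_0,B_t)$ has correlation in $[0,1-c]$, so $\mathbb E[(\kappa-B_0)_+;\mathcal A]\ge c$. By (17) and (18), $\mathbb E\Pi\ge cr$.

**Step 3. A uniform lower bound on $\Pi$.** By (16) and (17),
$$1-r\le\sqrt{1-r^2}\le\sqrt{\delta_1}\,(\chi+\|\Pi\|_2).$$
Step 2 gives $r\le C\|\Pi\|_2$, and $\sqrt{\delta_1}\,\chi<1$. Therefore $\|\Pi\|_2\ge c$.

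Gaussian concentration gives $\|\Pi\|_4\le\|\Pi\|_2+C$. By the Paley–Zygmund inequality, $\mathbb P(\Pi\ge c_1)\ge c_1$ for some $c_1=c_1(\kappa)>0$.

**Step 4. Counting.** On the event $\{\kappa-c_1/2\le B_t\le\kappa,\ \Pi\ge c_1\}$, (17) gives $H_t\ge\kappa+c_1/2$. By independence, this event has probability at least some $c_2=c_2(\kappa)>0$. Since $H_t\ge B_t$, for small $\gamma$ we obtain
$$\mathbb P(H_t\le\kappa+\gamma)\le\Phi(\kappa+\gamma)-c_2\le\Phi(\kappa)-c_2/2 .$$
Theorem 2 applies for all $\delta\le\delta_*:=\min\{\delta_1,\ (\Phi(\kappa)-c_2/4)^{-1}\}$. ∎

### C.2 The upper bound: Proof of Theorem 4

Index matrices by $\{0,\dots,t\}$, and write $\preceq$ for the semidefinite order. For $0\preceq Q\preceq\Sigma$, split $g=g'+g''$ into independent Gaussians with covariances $Q$ and $\Sigma-Q$. Set
$$\mathcal F(Q)=\sigma^2R(\cdot,0)R(\cdot,0)^{\mathsf T}+\delta\,\mathbb E\big[\mathbb E[p\mid g']\,\mathbb E[p\mid g']^{\mathsf T}\big].$$
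The map $\mathcal F$ is continuous, it is monotone for $\preceq$ by Jensen's inequality, and $\mathcal F(\Sigma)=\Sigma$.

Since $p_s$ depends only on $g_0,\dots,g_{s-1}$, each leading block of $\mathcal F(Q)$ depends only on the next smaller leading block of $Q$. So for $\lambda\in[0,1]$ the equation $Q=\lambda\mathcal F(Q)$ has a unique solution $Q_\lambda$, reached by $t+1$ iterations from $0$. This solution is continuous and non-decreasing in $\lambda$, with $Q_0=0$ and $Q_1=\Sigma$.

Write $\Phi=\Phi(\kappa)$ and $\nu=\lceil\log(1/\Phi)\rceil\le2\log(1/\Phi)$. Choose $1=\lambda_0>\dots>\lambda_\nu=0$ with $Q_{\lambda_j}(t,t)=(1-j/\nu)N_t^2$. Represent $g$ as a sum of independent Gaussians with covariances $Q_{\lambda_{i-1}}-Q_{\lambda_i}$, for $1\le i\le\nu$. Let $\mathbb E_j$ condition on the summands with $i>j$.

Since $\mathcal F(Q_\lambda)\succeq Q_\lambda$, equation (6) gives
$$\delta\,\|P_t-\mathbb E_jP_t\|_2^2=1-\mathcal F(Q_{\lambda_j})(t,t)/N_t^2\le j/\nu,\qquad\delta\,(\mathbb EP_t)^2\le1 .$$
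Let $Y=(\kappa-B_t)_+$. By Gaussian hypercontractivity and Hölder's inequality,
$$\|\mathbb E_jY\|_2\le\|Y\|_{2-j/\nu}\le\Phi^{j/(4\nu)}\|Y\|_2\le e^{-j/8}\|Y\|_2 .$$
Decomposing $P_t$ into martingale differences,
$$\mathbb E[P_tY]=\sum_{j=1}^\nu\mathbb E\big[(\mathbb E_{j-1}P_t-\mathbb E_jP_t)\,\mathbb E_{j-1}Y\big]+\mathbb EP_t\,\mathbb EY\le\|Y\|_2\sum_{j=1}^{\nu+1}\sqrt{\frac j{\nu\delta}}\,e^{-(j-1)/8}\le\frac{C\|Y\|_2}{\sqrt{\nu\delta}} .$$
On the other hand, $(\kappa-H_t)_+Y\ge Y^2-P_tY$. By Cauchy–Schwarz,
$$\|(\kappa-H_t)_+\|_2\ge\|Y\|_2-C/\sqrt{\nu\delta}.$$
The Mills ratio bounds give $\|Y\|_2^2\ge c\Phi/(1+k^2)\ge c'\Phi/\nu$, and the theorem follows. ∎

### C.3 Traps: Proof of Theorem 5

Let $\mathcal C(\theta_0)$ be the cap of angular radius $\arcsin(1/k)$ centered at $\theta_0$. Define
$$\mathcal B(Z)=\max_{\theta_0\in\mathbb S^{d-1}}\min\Big\{\min_{\mathcal C(\theta_0)}\sqrt e,\ \ \min_{\partial\mathcal C(\theta_0)}\sqrt e-\sqrt{e(\theta_0)}\Big\}.$$
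It suffices to show that $\mathcal B\ge1/k$ w.h.p. Indeed, the minimum of $e$ over the optimal cap is then interior, and $\widehat{\mathcal R}_n=\frac d{2n}e\ge\Phi(\kappa)/(5k^2)$ on that cap. By Lemma B.1(b), GD started near the center cannot cross the boundary.

**Step 1. A planted trap.** Let $\mathcal I=[\kappa-0.2/k,\ \kappa-0.1/k]$ and $\pi=\mathbb P(G\in\mathcal I)$. For large $k$, $\pi\ge\Phi(\kappa)/20$. Let $\beta$ be a large universal constant.

Define the planted law $\mathbb Q$ as follows. Draw $\theta_0$ uniformly. Mark each row independently with probability $\beta/\delta$, and condition marked rows on $\langle z_i,\theta_0\rangle\in\mathcal I$. We have $\mathbb E(\kappa-G)_+^2\le2\Phi(\kappa)/k^2$, so the law of large numbers gives, w.h.p. under $\mathbb Q$,
$$k\sqrt{e(\theta_0)}\le0.2\sqrt\beta+3 .$$

Points of the cap have the form $\theta=\sqrt{1-s^2/k^2}\,\theta_0+(s/k)x$, with $s\in[0,1]$ and $x$ a unit vector orthogonal to $\theta_0$. For marked rows and large $k$,
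$$k(\kappa-\langle z_i,\theta\rangle)\ge0.05-s^2/2-s\langle z_i,x\rangle .$$

Let $X'$ be a standard Gaussian matrix with $(\beta+o(1))d$ rows and $d-1$ columns. For fixed $u\in\mathbb R$ and $s\ge0$, Gordon's inequality [Gor85] gives, w.h.p.,
$$\min_{\|x\|=1}d^{-1/2}\|(u\mathbf 1-sX'x)_+\|\ge\sqrt\beta\,\|(u+sG)_+\|_2-s-o(1).$$
Apply this to the marked rows on a fine grid of values of $s$. Throughout the cap we get
$$k\sqrt{e(\theta)}\ge\sqrt\beta\,\omega(s)-2,\qquad\omega(s)=\|(0.05-s^2/2+sG)_+\|_2 .$$
Here $\min_{[0,1]}\omega>0$ and $\omega(1)>0.4$. For large $\beta$, therefore, $\mathbb Q(\mathcal B\ge2/k)\to1$.

**Step 2. Removing the planting.** Write $\Phi=\Phi(\kappa)$. The density of $Z$ under $\mathbb Q$, relative to the Gaussian law, is
$$\mathcal Y=\int\prod_iw(\langle z_i,\theta_0\rangle)\,\mathrm d\theta_0,\qquad w=1+\frac\beta\delta\Big(\frac{\mathbf 1_{\mathcal I}}\pi-1\Big).$$
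For standard Gaussians $G_1,G_2$ with correlation $\rho$, hypercontractivity gives $\mathbb P(G_1,G_2\in\mathcal I)\le\Phi^{2/(1+|\rho|)}$. Hence
$$\mathbb E[w(G_1)w(G_2)]\le1+C\delta^{-1}\Phi^{(1-|\rho|)/2}.$$
Integrating over the overlap of two uniform unit vectors,
$$\limsup_n\frac1d\log\mathbb E\mathcal Y^2\le\sup_{0\le\rho<1}\Big\{C\Phi^{(1-\rho)/2}+\tfrac12\log(1-\rho^2)\Big\}\le C\Phi^{1/4}.$$
For the last inequality, the expression in braces is negative when $\rho\ge1/2$ and $k$ is large. On $[\frac12,1-\frac1k]$ it is at most $Ce^{-k/4}+\frac12\log\frac34$. On $[1-\frac1k,1)$ it is at most $C+\frac12\log\frac2k$.

By Cauchy–Schwarz, $\mathbb P(\mathcal B\ge2/k)\ge\exp(-C\Phi^{1/4}d-o(d))$. The function $\mathcal B$ is $(2/\sqrt d)$-Lipschitz in $Z$. Gaussian concentration therefore gives
$$\mathbb E\mathcal B\ge2/k-C'\Phi^{1/8}-o(1)\ge3/(2k).$$
A second application of concentration gives $\mathcal B\ge1/k$ w.h.p. ∎

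## D The linear signal model: Proof of Theorem 6

**Part (a).** By Proposition A.2(a), $\rho_t\ge0$. Since $q$ is non-decreasing, $S$ stochastically dominates $\mathsf N(0,1)$. Thus $\mathbb P(B_t\le\kappa)\le\Phi(\kappa)$, and Theorem 2 applies.

**Part (b).** Constants now depend only on $\varepsilon$ and $\varphi$, and $k$ is large. We use the tail lemma that opens Appendix C of [MZZ24]. It states that, as $x\to\infty$ and uniformly in $\rho\in[\frac12,1]$,
$$\mathbb P\big(\rho S+\sqrt{1-\rho^2}\,G\le-x\big)=(1+o(1))\,2C_{\rm tail}\,\Phi(-x)\,e^{-\alpha\rho x+(1-\rho^2)\alpha^2/2}.\tag{19}$$

We have $m_0=\mathbb ES>0$ and $\Sigma(0,0)=k^{-2}+\delta^{-1}\le2k^{-2}$. Therefore
$$\sqrt{2(1-\rho_t)}\le C/k+L(0,t).\tag{20}$$
Suppose that $L(0,t)\le k^{-4/5}$ for all $t<T$, which holds trivially for $T=1$. We will show that $L(0,T)\le C\log^2k/k$.

**Step 1. Tails.** By (20), $k(1-\rho_t)\le2k^{-3/5}$ for $t<T$. Then (2), (19) and the Mills ratio bounds give
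$$\delta\,\mathbb P(B_t\le\kappa-x)\le(1-\varepsilon/2)\,e^{-kx}\qquad\text{for }x\ge-1/k,\ \ t<T.\tag{21}$$
In particular, $e_0\le2/k^2$. Condition (ii) of Lemma B.2 holds with $M=3\log k/k$ and $e_*=k^{-4}$. Also $K\le C$, because $\log\delta=O(k^2)$.

**Step 2. Increments in the tail.** The pair $(B_u,B_{u+1})$ has the law of $(\langle z,\theta\rangle,\langle z,\theta'\rangle)$ for fixed unit vectors $\theta,\theta'$ at distance $l_u$. Write $\theta-\theta'=-\frac12l_u^2\theta'+l'w$, with $w$ a unit vector orthogonal to $\theta'$ and $0\le l'\le l_u$.

Assumption 1 and monotonicity give $q(s)\asymp\min(1,e^{\alpha s})$. Hence
$$C^{-1}e^{-\alpha|x|}\le q(s+x)/q(s)\le Ce^{\alpha|x|}.$$
Condition on $\langle z,\theta'\rangle$. The component $z^\perp$ orthogonal to $\theta'$ then has density at most $Ce^{\alpha|\langle z^\perp,\theta_*\rangle|}$ relative to the standard Gaussian. So $\mathbb E[\,|\langle z,w\rangle|\mid\langle z,\theta'\rangle]\le C$.

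Put $\gamma=\varepsilon/(8k)$. For $l_u\le1/k$ and $u+1<T$, (21) now gives
$$\delta\,\mathbb E\big[|B_{u+1}-B_u|;\ B_{u+1}\le\kappa+\gamma\big]\le C(kl_u^2+l_u)\le Cl_u .\tag{22}$$

**Step 3. Short arcs.** Let $\psi$ equal $1$ below $\kappa$, equal $0$ above $\kappa+\gamma$, and be linear in between. Then
$$\max_{s\le u\le t}\psi(B_u)\le\psi(B_s)+\frac1\gamma\sum_{s\le u<t}|B_{u+1}-B_u|\,\mathbf 1\{B_{u+1}\le\kappa+\gamma\}.$$
Let $t<T$ and $L(s,t)\le\Delta:=c/k$, with $c$ small. By Theorem 1, (21) and (22),
$$\delta\,\mathbb P\Big(\min_{s\le u\le t}H_u\le\kappa\Big)\le(1-\varepsilon/2)e^{\varepsilon/8}+Ck\Delta\le1-\varepsilon/8 .$$
This is condition (i) of Lemma B.2, with $t_0=0$ and $\varepsilon/8$ in place of $\varepsilon$.

**Step 4. Closing the induction.** In Lemma B.2 we have $\lambda\asymp1/k$ and $A=O(\log k)$. Therefore
$$L(0,T)\le\frac{C\log k}k+Ck\Big(\frac{\log^2k}{k^2}+\frac1{k^2}\Big)\le\frac{C\log^2k}k\le k^{-4/5}.$$
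By induction, this bound and (21) hold at all times. Theorem 2 then shows that GD interpolates.

Finally, choose a fixed $t$ such that $\|\hat\theta^t-\hat\theta^\infty\|\le1/k$ w.h.p. Applying (20) at this $t$ gives $\|\hat\theta^\infty-\theta_*\|\le C\log^2k/k$ w.h.p. ∎
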